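# On the Size of Monotone Formulae that Separate the Bottom of the Lattice from the Top

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider monotone formulae on $n$ variables that reject every input with fewer than $k$ ones and accept every input with more than $\alpha$ ones. We show that if variable $i$ occurs $m_i$ times in such a formula, then $\sum_i(1-1/k)^{m_i}\le\alpha$. This inequality contains Hansel's lemma and the length–width bound for formulae. It gives the minimum size exactly for an infinite family of parameters, and to within a factor $1+o(1)$ whenever $k\ll\alpha\ll n$. For ordinary threshold functions it improves Radhakrishnan's lower bound for every $k\ge3$. We also determine the asymptotic minimum size of monotone contact networks for the same problem. Networks turn out to be smaller than formulae, by a factor that tends to $2\ln2$.

## 1 Introduction

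In his study of learning with queries, Kannan [7] builds hypotheses as unions and intersections of concepts. Such a hypothesis must exclude the points that lie in few concepts and include those that lie in many, and it is unconstrained elsewhere. His lower bound accordingly applies to a whole class of functions: if a monotone formula is 0 on the bottom $cn$ levels of the boolean lattice and 1 on the top $cn$ levels, then its size is $\Omega(n^2)$. He remarks that the analysis is coarse, and asks whether the technique extends to thresholds that are $o(n)$.

We ask for the actual minimum. Call a formula a *$(k,\alpha)$-separator* if it is 0 below level $k$ and 1 above level $\alpha$. How small can a separator be, and what does a smallest one look like?

Three lower bounds bear on this question. Moore and Shannon [9] show that size is at least length times width, which gives $k(n-\alpha)$. For $k=2$, the work of Hansel [4] and Krichevskii [8] gives $n\log_2(n/\alpha)$. For the threshold function, where $\alpha=k-1$, Radhakrishnan [10] proves the bound $\lfloor k/2\rfloor\, n\log_2(n/\alpha)$. This is the best published bound we know for small thresholds. It holds even for directed contact networks, and the method extends to larger $\alpha$. For majority it gives about $n^2/4$, the same as length times width.

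We show that Radhakrishnan's constant is correct for network separators when $k$ is even, and that it is too small for formulae for every $k\ge3$. Let $\tau_k\in(0,1)$ be the root of
$$\tau^{\lceil k/2\rceil}+\tau^{\lfloor k/2\rfloor}=1 .$$
We prove the following.

1. If variable $i$ occurs $m_i$ times in a monotone formula that is a $(k,\alpha)$-separator, then $\sum_i(1-1/k)^{m_i}\le\alpha$.

2. For every $k$ and every rational value of $\alpha/n$, the resulting bound on size is exact for infinitely many $n$. It is attained by a formula of depth 3.

3. If $\alpha/k\to\infty$ and $n/\alpha\to\infty$, with $k$ fixed or growing, then the smallest formula and the smallest contact network have sizes
$$(1+o(1))\,\frac{n\ln(n/\alpha)}{\ln\frac{k}{k-1}}\qquad\text{and}\qquad(1+o(1))\,\frac{n\ln(n/\alpha)}{\ln(1/\tau_k)}$$
respectively.

4. The lower bounds in item 3 hold for all parameters, with no error term. In particular, monotone formulae need at least $(k-1)\,n\ln\frac{n}{k-1}$ leaves for the $k$-threshold function, and $(\frac{\ln2}{2}-o(1))n^2$ leaves for majority.

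The coefficients of $n\log_2(n/\alpha)$ compare as follows.

| $k$ | 2 | 3 | 4 | 5 | large |
|---|---|---|---|---|---|
| lower bound of [10] | 1 | 1 | 2 | 2 | $\sim k/2$ |
| networks (tight) | 1 | 1.44 | 2 | 2.46 | $\sim k/2$ |
| formulae (tight) | 1 | 1.71 | 2.41 | 3.11 | $\sim k\ln 2$ |

When the formula is an OR of complete $k$-partite hypergraphs, item 1 is the familiar extension of Hansel's argument to hypergraph coverings (see, for example, [1]). In a general formula the depth is unbounded and the two inputs of an AND gate may share variables. Handling this sharing is the main step of the lower bound.

## 2 General Framework

### 2.1 The Model

We identify an input with the subset of $[n]$ on which it is 1. A *formula* is a binary tree of AND and OR gates whose leaves are labeled by variables. Its *size* is the number of leaves. Constants that arise in a construction can be eliminated without increasing the size. When speaking of depth we allow unbounded fan-in.

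A *network* is a multigraph with terminals $s$ and $t$ in which every edge, or *contact*, is labeled by a variable. It accepts $I$ if some path from $s$ to $t$ has all its labels in $I$. Its size is the number of contacts. Formulae correspond to series-parallel networks. Our lower bound allows any mixture of directed and undirected contacts, and our construction works with either kind alone.

Throughout, $2\le k\le\alpha+1\le n$. A $(k,\alpha)$-separator rejects all sets of size less than $k$ and accepts all sets of size greater than $\alpha$. We write $F(n,k,\alpha)$ for the least size of such a formula and $N(n,k,\alpha)$ for the least size of such a network.

### 2.2 Tail Bounds

Besides Markov's inequality we need only Hoeffding's bound [5]. If $X$ is a sum of $M$ independent 0-1 variables, each of mean at most $\rho$, then
$$\Pr\big(X>(\rho+\eta)M\big)\le e^{-2\eta^2M}. \tag{1}$$

### 2.3 Random Rejected Sets

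Both lower bounds use the probabilistic method in the same way. Consider a $(k,\alpha)$-separator of size $L$ in which variable $i$ occurs $m_i$ times, and let $0<\sigma<1$. Suppose a random set $I$ is always rejected and satisfies $\Pr(i\in I)\ge\sigma^{m_i}$ for every $i$. Since $|I|\le\alpha$, taking expectations gives
$$\sum_i\sigma^{m_i}\le\alpha. \tag{2}$$
By convexity the left side is at least $n\sigma^{L/n}$, and so
$$L\ge\frac{n\ln(n/\alpha)}{\ln(1/\sigma)}. \tag{3}$$

## 3 Constructing Separators

We begin with a formula that will turn out to be exactly optimal. We then use hashing to remove its divisibility conditions, and finally give a smaller network.

### 3.1 A Depth 3 Formula

Take $k^mp$ variables $x_{z,c}$, where $z\in[k]^m$ and $c\in[p]$, and let
$$G_{m,p}=\bigvee_{j=1}^m\ \bigwedge_{v=1}^k\ \bigvee_{(z,c):\,z_j=v}x_{z,c}.$$
Each variable occurs $m$ times, and every accepted set has at least $k$ elements. A rejected set misses some value in each coordinate, so it has at most $(k-1)^mp$ elements.

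Now take the OR of $G_{m,p}$ and $G_{m+1,q}$ on disjoint sets of variables, where $m,p\ge0$ and $q\ge1$. For
$$n=k^mp+k^{m+1}q,\qquad\alpha=(k-1)^mp+(k-1)^{m+1}q, \tag{4}$$
this is a $(k,\alpha)$-separator of size $mn+k^{m+1}q$.

### 3.2 An Asymptotically Optimal Formula

An *$(M,r,\theta)$-gadget* is a formula or network on $M$ variables, of size at most $rM$, that rejects all sets of size less than $k$ and accepts all sets of size greater than $\theta M$. Its *cost* is $r/\ln(1/\theta)$.

**Lemma 1** *For all $\varepsilon,\delta\in(0,1)$ there is a constant $C$ with the following property. Suppose there is an $(M,r,\theta)$-gadget with $\delta\le\ln(1/\theta)\le1/\delta$. If $\alpha\ge CM$ and $n\ge C\alpha$, then there is a $(k,\alpha)$-separator of the same kind on $n$ variables, of size at most*
$$(1+\varepsilon)^3\,\frac{r}{\ln(1/\theta)}\;n\ln(n/\alpha).$$

**Proof:** Put $\Lambda=\ln(n/\alpha)$, $\lambda=\ln(1/\theta)$ and $T=\lceil(1+\varepsilon)\Lambda/\lambda\rceil$. For large $C$ we have $T\le(1+\varepsilon)^2\Lambda/\lambda\le4\Lambda/\delta$.

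Choose independent uniformly random maps $h_1,\dots,h_T:[n]\to[M]$. Take the OR of $T$ copies of the gadget, replacing variable $z$ in copy $j$ by the OR of the variables in $h_j^{-1}(z)$. For networks, OR means parallel connection. Copy $j$ accepts $A$ exactly when the gadget accepts $h_j(A)$, so all sets of size less than $k$ are rejected.

A given copy rejects a given set of size $\alpha+1$ with probability at most $2^M\theta^{\alpha+1}$. For large $C$, the probability that some such set is rejected by every copy is therefore at most
$$\Big(\frac{en}{\alpha}\Big)^{\alpha+1}\big(2^M\theta^{\alpha+1}\big)^T\le\exp\big((\alpha+1)(1-\varepsilon\Lambda+T/C)\big)\le e^{-\varepsilon\Lambda/2}<\frac{\varepsilon}{1+\varepsilon}.$$
The expected size is at most $Trn$. Hence the size is at most $(1+\varepsilon)Trn$ with probability at least $\varepsilon/(1+\varepsilon)$, and some choice of the maps meets both requirements. ∎

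**Theorem 1** *If $\alpha/k\to\infty$ and $n/\alpha\to\infty$, then $F(n,k,\alpha)\le(1+o(1))\,n\ln(n/\alpha)/\ln\frac{k}{k-1}$.*

**Proof:** Fix $0<\varepsilon\le1/4$. By Lemma 1 it suffices to find, for each $k$, a gadget of cost at most $(1+O(\varepsilon))/\ln\frac{k}{k-1}$ for which $M/k$ and $1/\delta$ are bounded in terms of $\varepsilon$ alone. For $k$ below any bound depending on $\varepsilon$, the AND of $k$ variables will do, since it is a $(k,1,1-1/k)$-gadget.

For larger $k$, choose $b=2^j$ with $\varepsilon k/2<b\le\varepsilon k$. Put $q=\lceil k/((1-\varepsilon)b)\rceil$ and $a=qb$. Then $q\le4/\varepsilon$ and $k/(1-\varepsilon)\le a\le(1+3\varepsilon)k$. We may assume $2^b\ge q$.

Let $B_0$ be a leaf and let $B_{i+1}=(B_i\wedge B_i)\vee(B_i\wedge B_i)$, with all leaves distinct. A *minterm* is a minimal set of leaves that forces the value 1 when set to 1, and a *maxterm* is defined in the same way for 0. By induction, $B_j$ has $b^2$ leaves, $2^{b-1}$ minterms and $4^{b-1}$ maxterms, and each minterm and maxterm has size $b$. The AND of $q$ copies of $B_j$ thus has $ab$ leaves, at most $2^a$ minterms, all of size $a$, and at most $8^b$ maxterms, all of size $b$.

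Label these leaves independently and uniformly from $M=a\lceil64^{1/\varepsilon}\rceil$ variables. If a set of $l\le a$ leaves receives fewer than $(1-\varepsilon)l$ distinct labels, then more than $\varepsilon l$ of the leaves repeat an earlier label. This has probability at most $2^l(a/M)^{\varepsilon l}\le32^{-l}$. Since $2^a32^{-a}+8^b32^{-b}<1$, there is a labeling for which it happens to no minterm and no maxterm.

With this labeling, every accepted set has at least $(1-\varepsilon)a\ge k$ elements, and every rejected set misses at least $(1-\varepsilon)b$ variables. We have a gadget with $r=ab/M$ and $\theta=1-(1-\varepsilon)b/M$. Both $M/k$ and $M/b$ are bounded in terms of $\varepsilon$, and $\theta\ge1/2$. The cost is at most $a/(1-\varepsilon)=(1+O(\varepsilon))k$. This suffices because $1/\ln\frac{k}{k-1}\ge k-1$. ∎

### 3.3 A Smaller Network

Formulae are limited by the fact that parallel branches can be cut independently of one another. A network can prevent this by mixing its branches between consecutive layers.

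**Theorem 2** *If $\alpha/k\to\infty$ and $n/\alpha\to\infty$, then $N(n,k,\alpha)\le(1+o(1))\,n\ln(n/\alpha)/\ln(1/\tau_k)$.*

**Proof:** Fix $0<\varepsilon\le1/4$. We again construct gadgets. The construction has positive integer parameters $a,b$ and $W\ge\ell\ge k$, and a parameter $0<\eta<1/2$, all chosen at the end. Put
$$\rho=\frac{a^ab^b}{(a+b)^{a+b}},\qquad\rho'=(1+2\eta)^{a+b}\rho .$$
Thus $P^aQ^b\le\rho'$ whenever $P,Q\ge0$ and $P+Q\le1+2\eta$. Choose integers $K$ and $D$, depending only on $a,b,\eta$, with $(1-\eta^2)^K\le\rho$ and $\eta^2D\ge K+2$. There will be $M=DW$ variables.

The vertex sets are $V_0=\{s\},V_1,\dots,V_{\ell-1},V_\ell=\{t\}$, and each inner set has $W$ vertices. Layer $j$ consists of the contacts from $V_{j-1}$ to $V_j$. Each variable labels $a$ contacts in every odd layer and $b$ contacts in every even layer. All ends of all contacts are chosen independently and uniformly. Each variable therefore occurs $r=a\lceil\ell/2\rceil+b\lfloor\ell/2\rfloor$ times.

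We show that large sets are accepted even if contacts are directed forward. We then show that, after a few deletions, small sets are rejected even if contacts are undirected.

*Large sets.* A *window* consists of indices $u<v\le u+K$ and subsets $S_j\subseteq V_j$ for $u\le j\le v$. A variable *avoids* the window if, for $u<j\le v$, none of its contacts goes from $S_{j-1}$ to $V_j\setminus S_j$. Write $p_j=|S_j|/|V_j|$. A variable avoids the window with probability $P^aQ^b$, where $P$ and $Q$ are the products of
$$1-p_{j-1}(1-p_j)$$
over the odd and the even $j\in(u,v]$ respectively. Call the window *narrow* if $P^aQ^b\le\rho'$.

Let $E_1$ be the event that some narrow window is avoided by more than $(\rho'+\eta)M$ variables. There are at most $\ell K2^{(K+1)W}\le2^{(2K+2)W}$ windows, so (1) gives $\Pr(E_1)\le e^{-2W}<1/4$.

Suppose $I$ is rejected. Let $S_j$ consist of the vertices of $V_j$ that are reached from $s$ by forward paths with labels in $I$. Then $p_0=1$, $p_\ell=0$, and each variable of $I$ avoids every window formed from these sets. We claim that one of these windows is narrow. Let $u$ be the last index with $p_u\ge1-\eta$, and let $v$ be the first index after $u$ with $p_v\le\eta$.

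If $v>u+K$, then $p_{j-1}(1-p_j)\ge\eta^2$ for $u<j\le u+K$. The window from $u$ to $u+K$ then has $P^aQ^b\le(1-\eta^2)^K\le\rho$.

If $v\le u+K$, use the window from $u$ to $v$. Take independent bits $z_u,\dots,z_v$ with means $p_u,\dots,p_v$, and say that $j$ is a *descent* if $z_{j-1}=1$ and $z_j=0$. Descents at indices of the same parity are independent. Hence $P$ is the probability of no odd descent, and $Q$ is the probability of no even descent. If there is no descent at all, then $z_u=0$ or $z_v=1$, and this has probability at most $2\eta$. So $P+Q\le1+2\eta$, and the window is narrow.

Consequently, unless $E_1$ occurs, every rejected set has at most $(\rho'+\eta)M$ elements.

*Small sets.* A *bad path* is a simple undirected path of $\ell$ contacts that starts at $s$ and carries fewer than $k$ distinct labels. Every path from $s$ to $t$ has at least $\ell$ contacts, so a network without bad paths rejects all sets of size less than $k$.

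Fix $k-1$ variables. At each step of a path there are at most $(a+b)(k-1)$ contacts with these labels in the layers adjacent to the current vertex set. The consecutive ends of $\ell$ distinct contacts match with probability $W^{1-\ell}$. The expected number of bad paths is thus at most
$$\binom{M}{k-1}\big((a+b)(k-1)\big)^{\ell}\,W^{1-\ell}\ \le\ k\,(eD)^{k}(a+b)^\ell\,(k/W)^{\ell-k}. \tag{5}$$
We will arrange that this is at most $\eta M/4$. Then the event $E_2$ that there are more than $\eta M$ bad paths has probability at most $1/4$.

Fix a network for which neither $E_1$ nor $E_2$ occurs. Pick one variable from each bad path and delete all its contacts. This leaves an $(M,r,\theta)$-gadget with $\theta=\rho'+2\eta$. Given $a$ and $b$, we take $\eta$ small enough that $\theta<1$ and the cost is at most $(1+\varepsilon)r/\ln(1/\rho)$.

*Parameters for $k<1/\varepsilon$.* Let $\ell=k$. With $x=a/(a+b)$ we have
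$$\frac{r}{\ln(1/\rho)}=\frac{x\lceil k/2\rceil+(1-x)\lfloor k/2\rfloor}{x\ln\frac1x+(1-x)\ln\frac1{1-x}} .$$
At $x=\tau_k^{\lceil k/2\rceil}$ the right side equals $1/\ln(1/\tau_k)$. Choose $a$ and $b$ to come within a factor $1+\varepsilon$ of this value. The right side of (5) does not depend on $W$, so a large constant $W$ suffices.

*Parameters for $k\ge1/\varepsilon$.* Let $a=b=1$, $\ell=\lceil(1+\varepsilon)k\rceil$ and $W=ck$, where $c$ is an integer with $c\ge4/\eta$ and $c^\varepsilon\ge4eD$. Then (5) is at most $k(4eD)^kc^{-\varepsilon k}\le k\le\eta M/4$. The cost is at most $(1+\varepsilon)\ell/\ln4$. This is at most $(1+O(\varepsilon))/\ln(1/\tau_k)$, because $\tau_k^{\lfloor k/2\rfloor}\ge1/2$.

In both cases $M/k$ is bounded, and $\theta$ is bounded away from 0 and 1, in terms of $\varepsilon$ alone. Lemma 1 completes the proof. ∎

## 4 A Lower Bound for Formulae

We now show that the formulae of Section 3 are optimal, by building a random rejected set from the leaves up. At an OR gate we intersect the sets of the two inputs. At an AND gate we keep one of the two sets, chosen with probability proportional to the length of the corresponding input.

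Here the *length* $\ell(F)$ is the least size of a set accepted by $F$. An induction on length alone breaks down when a variable occurs on both sides of an AND gate. We therefore also keep track of the length when variable $i$ is free of charge:
$$\ell_i(F)=\min\{\,|A\setminus\{i\}| : F\text{ accepts }A\,\}.$$
Clearly $\ell_i(F)\le\ell(F)\le\ell_i(F)+1$. Put $\phi(u)=u/(u+1)$, and let $0^0=1$. The following inequality handles the AND gates.

**Lemma 2** *Let $a,b\ge1$ and $u,v,p,q\ge0$ be integers with $u\le a\le u+1$ and $v\le b\le v+1$. Then*
$$a\,\phi(u)^p+b\,\phi(v)^q\ \ge\ (a+b)\,\phi(u+v)^{p+q}.$$

**Proof:** First suppose $u=0$, so that $a=1$. If $p=0$, the claim is $1+b\phi(v)^q\ge(1+b)\phi(v)^q$, which is clear. If $p\ge1$, it follows from $(1+b)\phi(v)\le(1+b)\phi(b)=b$. The case $v=0$ is symmetric.

Now let $u,v\ge1$. We use induction on $p+q$, with equality when $p+q=0$. Let $p+q\ge1$, and write $A=a\phi(u)^p$ and $B=b\phi(v)^q$. If $p\ge1$ then $A/u\le a/(u+1)\le1$, while if $p=0$ then $A/u=a/u\ge1$. The corresponding statements hold for $q$ and $B/v$. So, exchanging the two sides if necessary, we may assume both $p\ge1$ and $A/u\le B/v$. It follows that $A/u\le(A+B)/(u+v)$. The inductive hypothesis for $p-1$ and $q$ gives
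$$(a+b)\,\phi(u+v)^{p+q-1}\ \le\ A+\frac Au+B\ \le\ (A+B)\Big(1+\frac1{u+v}\Big).$$
Multiplying by $\phi(u+v)$ proves the lemma. ∎

**Lemma 3** *For every formula $F$ there is a random set $I$, always rejected by $F$, such that for every variable $i$,*
$$\Pr(i\in I)\ge\phi(\ell_i(F))^{m_i},$$
*where $m_i$ is the number of occurrences of $i$ in $F$.*

**Proof:** We use induction on $F$. For the leaf $x_j$, take $I=[n]\setminus\{j\}$. The required probability is 0 for $i=j$ and 1 for every other $i$.

Otherwise, let $G$ and $H$ be the inputs of the top gate, and let $I_G$ and $I_H$ be independent random sets for them. Suppose $i$ occurs $p$ times in $G$ and $q$ times in $H$. Put $u=\ell_i(G)$ and $v=\ell_i(H)$.

If $F=G\vee H$, let $I=I_G\cap I_H$, which is rejected by monotonicity. Since $\ell_i(F)=\min(u,v)$ and $\phi$ is increasing,
$$\Pr(i\in I)\ge\phi(u)^p\phi(v)^q\ge\phi(\ell_i(F))^{p+q}.$$

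If $F=G\wedge H$, put $a=\ell(G)$ and $b=\ell(H)$. Let $I=I_G$ with probability $a/(a+b)$, and $I=I_H$ otherwise. This rule does not depend on $i$, and $I$ is always rejected. The union of a set accepted by $G$ and a set accepted by $H$ is accepted by $F$, so $\ell_i(F)\le u+v$. By Lemma 2,
$$\Pr(i\in I)\ge\frac{a\phi(u)^p+b\phi(v)^q}{a+b}\ge\phi(u+v)^{p+q}\ge\phi(\ell_i(F))^{p+q}.\qquad∎$$

**Theorem 3** *Every formula that is a $(k,\alpha)$-separator satisfies $\sum_i(1-1/k)^{m_i}\le\alpha$. Hence $F(n,k,\alpha)\ge n\ln(n/\alpha)/\ln\frac{k}{k-1}$.*

**Proof:** In a separator, $\ell_i\ge k-1$ for every $i$. By Lemma 3, inequalities (2) and (3) hold with $\sigma=1-1/k$. ∎

This matches Theorem 1. Because the $m_i$ are integers, we also obtain exact values.

**Corollary 1** *For every integer $m\ge0$,*
$$F(n,k,\alpha)\ \ge\ mn+k\Big(n-\alpha\Big(\frac{k}{k-1}\Big)^m\Big),$$
*with equality whenever $n$ and $\alpha$ have the form (4).*

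**Proof:** Let $\sigma=1-1/k$. Bernoulli's inequality for integer exponents gives $\sigma^{m_i-m}\ge1-(m_i-m)/k$. Summing over $i$ for a separator of size $L$, and using Theorem 3, we get
$$\alpha\sigma^{-m}\ge n-(L-mn)/k,$$
which is the stated bound. Under (4) we have $n-\alpha\sigma^{-m}=k^mq$. The bound is then $mn+k^{m+1}q$, the size achieved in Section 3.1. ∎

The case $m=0$ is the length–width bound $k(n-\alpha)$. Every rational number in $(0,1)$ can be written as $(1-\lambda)\sigma^m+\lambda\sigma^{m+1}$ with $\lambda\in(0,1]$ rational. It therefore equals $\alpha/n$ for infinitely many pairs of the form (4). For these parameters, formulae of unbounded depth cannot save a single leaf over formulae of depth 3.

Taking $\alpha=k-1$ in Theorem 3 gives the bound for threshold functions.

**Corollary 2** *Every monotone formula for the $k$-threshold function of $n$ variables has size at least*
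$$\frac{n\ln\frac{n}{k-1}}{\ln\frac{k}{k-1}}\ \ge\ (k-1)\,n\ln\frac n{k-1}.$$
*For the majority of $n=2k-1$ variables, this is at least $\frac{\ln2}{2}\,n(n-1)$.*

## 5 Lower Bounds on the Size of Contact Networks

It remains to match Theorem 2. For even $k$ the size bound below is Radhakrishnan's [10], and we follow his idea of applying Hansel's argument to two consecutive layers. For odd $k$ we use biased cuts and let the pairs of layers overlap.

**Theorem 4** *Every network that is a $(k,\alpha)$-separator satisfies $\sum_i\tau_k^{m_i}\le\alpha$. Hence $N(n,k,\alpha)\ge n\ln(n/\alpha)/\ln(1/\tau_k)$.*

**Proof:** Write $\tau=\tau_k$, $g=\lceil k/2\rceil$ and $h=\lfloor k/2\rfloor$. Let $y_j=\tau^g$ for odd $j$ and $y_j=\tau^h$ for even $j$. Then $y_j+y_{j+1}=1$ and $y_j\ge\tau^g$.

The *height* of a vertex is the least number of distinct labels on a walk to it from $s$, and is infinite if there is no such walk. Traversing a contact increases the height by at most 1, and $t$ has height at least $k$. A contact is *$j$-rising* if it can be traversed from height $j-1$ to height $j$. It is *$j$-flat* if both its ends have height $j$. Each contact has at most one of these types.

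For $1\le j\le k-1$, define experiment $j$ as follows. Put into a set $S$ every vertex of height less than $j$, and each vertex of height $j$ independently with probability $y_j$. Let $I$ be the set of variables none of whose contacts can be traversed out of $S$. Since $s\in S$ and $t\notin S$, the set $I$ is rejected.

Fix a variable $i$, and suppose that it labels $r_j$ contacts that are $j$-rising and $f_j$ that are $j$-flat. We claim that in experiment $j$,
$$\Pr(i\in I)\ \ge\ y_j^{\,r_j}\;y_{j+1}^{\,r_{j+1}}\;\tau^{gf_j}. \tag{6}$$
To prove this, consider only contacts labeled $i$. Let $R$ be the set of vertices of height $j$ that can be reached through these contacts from a vertex of smaller height. The upper end of a $j$-rising contact is in $R$. The lower end of a $(j+1)$-rising contact is not in $R$, since otherwise its upper end would have height at most $j$.

Divide the vertices of height $j$ into the connected components formed by the $j$-flat contacts, ignoring directions. A component with $c$ vertices has at least $c-1$ flat contacts. We impose one condition on each component.

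- If no rising contact meets the component, we require that it lie wholly inside or wholly outside $S$. This has probability $y_j^c+y_{j+1}^c\ge\tau^{g(c-1)}$.
- Otherwise we require that $S$ agree with $R$ on the component. This has probability at least $y_j\tau^{g(c-1)}$ if a $j$-rising contact meets it, and at least $y_{j+1}\tau^{g(c-1)}$ if a $(j+1)$-rising contact meets it.

Only $j$-rising, $j$-flat and $(j+1)$-rising contacts can lead out of $S$, and under these conditions none of them does. The conditions are independent, so (6) follows.

We now choose experiment $j$ with probability $w_j$. For even $k$, let $w_j=1/g$ for odd $j$ and $w_j=0$ for even $j$. For odd $k$, let
$$w_{2l}=\frac{l}{gh},\qquad w_{2l+1}=\frac{h-l}{gh}\qquad(0\le l\le h).$$
In both cases $w_0=w_k=0$, the weights sum to 1, and each is at most $1/g$. Moreover, for $1\le j\le k$, the sum $w_{j-1}+w_j$ is $1/g$ when $j$ is odd and $1/h$ when $j$ is even. Thus $y_j^{\,w_{j-1}+w_j}=\tau$. By (6) and the inequality of arithmetic and geometric means,
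$$\Pr(i\in I)\ \ge\ \prod_{j=1}^{k}y_j^{\,(w_{j-1}+w_j)r_j}\ \prod_{j=1}^{k-1}\tau^{gw_jf_j}\ \ge\ \tau^{m_i}.$$
The theorem follows from (2) and (3). ∎

For $k\ge3$ we have $(1-1/k)^g+(1-1/k)^h>2-(g+h)/k=1$, and so $\tau_k<1-1/k$. By Theorem 2, the bound of Theorem 3 is false for networks. No argument that applies to network separators could therefore have given the right constant for formulae.

## 6 Conclusions and Open Problems

We have determined the asymptotic size of the smallest monotone formula and the smallest monotone contact network when $k\ll\alpha\ll n$. We do not have matching constructions in general when $\alpha$ is close to $k$. For the exact threshold function, Boppana [2] gives formulae of size $O(k^{4.3}n\log n)$, and Radhakrishnan and Subrahmanyam [11] give directed networks of size about $(k-1)n\log_2n$. Does the coefficient of $n\log n$ for formulae grow faster than linearly in $k$?

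Our small networks rely on random connections between layers. We do not know whether planar networks can do better than formulae. We also do not know whether Theorem 3 survives the use of negations, since its proof uses monotonicity at both kinds of gate.

## 7 Acknowledgements

The question comes from the closing remarks of Kannan [7], whose lower bound also proceeds gate by gate. The argument of Section 2.3 is the standard probabilistic proof of Hansel's lemma. Hashing is an established way to build threshold formulae [3, 6]. The tree in Theorem 1 is a Moore–Shannon amplifier [9], labeled at random as in Valiant [12].
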